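# Solving the Assignment Problem With the Fewest Neurons: Sharp Bounds for Lagrangian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual neural networks solve the $n\times n$ assignment problem with $2n$ neurons and $n^2$ activation units. This brief determines how far the number of neurons can be lowered in Lagrangian networks, which have one layer of monotone units, symmetric weights, and an affine output. The networks must be exact, in the high-gain limit, for every cost matrix with a unique optimum. With scalar units and $\lfloor\mu n\rfloor$ neurons, where $1/(r+1)\le\mu-1<1/r$ for a fixed integer $r\ge1$, the least number of units is $(1-r(\mu-1)+o(1))n^{r+2}$. A globally convergent network attains this value. With $n$ neurons, at least $n!/4^n$ scalar units are needed. If winner-take-all units are also allowed, $n-1$ neurons and size $n^2$ suffice, whereas $n-2$ neurons force size $n!/4^n$. A separate bound covers networks of $n^{2+o(1)}$ comparators with arbitrary feedback logic, which need $(2-o(1))n$ neurons.**

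***Index Terms*— Assignment problem, Birkhoff polytope, dual neural network, extended formulations, lower bounds, model complexity.**

## I. Introduction

The assignment problem asks for the cheapest one-to-one pairing of $n$ rows with $n$ columns. It is a standard test for recurrent networks that optimize in analog hardware. Each neuron of such a network is an integrator, and designs are commonly ranked by how many they use.

The primal and dual networks of [1] have $n^2$ and $2n$ neurons, respectively, and both need a time-varying parameter. The primal–dual network of [2] has constant parameters and $n^2+2n$ neurons. Hu and Wang [3] obtained constant parameters and $2n$ neurons together by means of the improved dual neural network (IDNN), and [4] reached the same count with a step activation. For the related $k$-winners-take-all problem, the IDNN needs only one neuron [5].

Is $2n$ the limit for assignment? The count belongs to one particular linear program, and a network may be built on any other program that projects onto it. A single neuron suffices if one accepts a unit for each of the $n!$ permutations. The real question is therefore the tradeoff between neurons and units.

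In this brief, we determine this tradeoff for the Lagrangian networks of Section II, when they are exact for all cost matrices with a unique optimum. There are four conclusions.

1) With scalar units, $n^2$ units are necessary, and $n^2$ units require $2n-1$ neurons. Each of the first $\lfloor n/2\rfloor$ neurons removed costs $(1+o(1))n^2$ further units. Apart from one redundant neuron, the IDNN is thus optimal.
2) For each fixed $\varepsilon>0$, $(1+\varepsilon)n$ neurons suffice with polynomially many scalar units. We find both the exponent and the leading constant. With $n+o(n)$ neurons, polynomial size is impossible.
3) With winner-take-all units, the threshold for polynomial size is exactly $n-1$ neurons. For large $n$, other vector-valued activations cannot go below this threshold unless they have fan-in of order $n^2$ or are exponentially many.
4) For networks of $n^{2+o(1)}$ comparators, $(2-o(1))n$ neurons are necessary even without symmetric weights or an affine output.

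We know of no earlier lower bound of this kind. The closest work is on extension complexity [6], which counts inequalities and leaves equations free. For the assignment polytope, that count is $n^2$ [7], and it is exponential for uncapacitated flow formulations [8]. Neurons correspond to the equations. Message-space bounds in economics [9], [10] count prices, but they assume that each agent sees only its own data, whereas our units may read any linear combination of the costs.

For feedforward networks, Hertrich and Loho [11] relate size to extension complexity. Input-convex networks need exponential size to compute the optimal assignment cost [12], while unrestricted deep networks need only polynomial size [13]. These results do not address the number of state variables.

## II. Problem Formulation

Let $n\ge6$. We identify a permutation $\pi$ with its matrix and with its set of $n$ nonzero entries. The convex hull $\mathcal B$ of the permutations is the set of doubly stochastic matrices. The assignment problem with cost matrix $c$ is

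$$\text{minimize}\quad\langle c,x\rangle\qquad\text{s.t.}\quad x\in\mathcal B.\tag{1}$$

We call $c$ *generic* if (1) has a unique solution, denoted by $x^*$. We write $(n)_s=n(n-1)\cdots(n-s+1)$, and $\mathbf 1$ for an all-ones vector.

*Definition 1:* A *Lagrangian network* with $m$ neurons has a state $z\in\mathbb R^m$ and units $b=1,\dots,L$, and obeys

$$\tau\dot z=a-\sum_bA_by_b,\qquad y_b\in g_b\!\left(A_b^Tz-C_b^Tc/q\right),\qquad x(y)=x_0+\sum_bC_by_b.\tag{2}$$

Here $\tau,q>0$ and $y_b\in\mathbb R^{d_b}$. The constants $a,x_0$ and the linear maps $A_b,C_b$ are arbitrary. The activation is $g_b=(\partial R_b)^{-1}$, where $R_b$ is a closed proper convex function with domain $Y_b$. The *fan-in* of unit $b$ is $d_b$, and the *size* of the network is $N=\sum_bd_b$.

A unit is *scalar* if $d_b=1$, and a network is scalar if all its units are. A scalar activation may be any nondecreasing function with its jumps filled in, and it may include a bias. A *simplex unit* is one whose $Y_b$ is the standard simplex. Winner-take-all, softmax, and projection onto the simplex are examples.

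*Definition 2:* The network is *exact* if, for every generic $c$, it has an equilibrium for each sufficiently small $q$, and these equilibria can be chosen so that their outputs tend to $x^*$ as $q\to0$.

Definition 2 concerns only equilibria. Our lower bounds therefore also hold in discrete time. They hold as well for primal–dual networks, whose units have states of their own, even if those states are not counted.

Stack the units as $y$, $A$, and $C$. Put $R=\sum_bR_b$, $Y=\prod_bY_b$, and $F=\{y\in Y:Ay=a\}$.

*Lemma 1:* If the network is exact, then $x(F)\subseteq\mathcal B$, and every permutation lies in the closure of $x(F)$.

*Proof:* Fix a generic $c$, and let $y^q$ be the vector of activations at the chosen equilibrium. Since $A^Tz-C^Tc/q\in\partial R(y^q)$ and $Ay^q=a$, the point $y^q$ minimizes $\langle c,x(y)\rangle+qR(y)$ over $F$. Fix a small $q_0$. Adding the optimality inequalities for $q_0$ and for $q<q_0$ gives $R(y^q)\ge R(y^{q_0})$. Hence, for all $y\in F$,

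$$\langle c,x(y^q)\rangle\le\langle c,x(y)\rangle+q\left(R(y)-R(y^{q_0})\right).$$

Letting $q\to0$ yields $\min_{x\in\mathcal B}\langle c,x\rangle\le\langle c,x(y)\rangle$. Generic costs are dense, so this holds for every $c$, and $x(y)\in\mathcal B$ by separation. For the second claim, take $c=-\pi$. ∎

Theorems 2 and 3 use only the conclusion of Lemma 1. They therefore also constrain every linear program with $m$ equations and $N$ variables with individual bounds that projects onto $\mathcal B$.

## III. Grouped Networks

### A. Architecture

Split the rows into $k$ nonempty groups $I_1,\dots,I_k$. Introduce one unit for each injection $\sigma$ from a group into the columns, with cost $c_\sigma=\sum_ic_{i\sigma(i)}$. This is the configuration idea of Dantzig–Wolfe decomposition [14]. Let $g(s)=\min\{1,\max\{0,s\}\}$ and $v_n\equiv0$. For $\sigma$ defined on $I_l$, put

$$y_\sigma=g\Big(u_l+\sum_{i\in I_l}v_{\sigma(i)}-c_\sigma/q\Big).$$

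The network is as follows:

1) state equations

$$\tau\dot u_l=1-\sum_{\sigma\text{ on }I_l}y_\sigma\quad(1\le l\le k),\qquad\tau\dot v_j=1-\sum_{\sigma\text{ using column }j}y_\sigma\quad(1\le j<n);\tag{3}$$

2) output equations

$$x_{ij}=\sum_{\sigma:\,\sigma(i)=j}y_\sigma .$$

With $z=(u,v)$, (3) reads $\tau\dot z=\mathbf 1-Ay$. This is a scalar network of the form (2), with $R_\sigma(y)=y^2/2$ on $[0,1]$. Its discrete-time version is

$$z^+=z+\beta(\mathbf 1-Ay).\tag{4}$$

Both versions have $n+k-1$ neurons. Suppose that $n=rk+t$ with $r\ge1$ and $0\le t\le k$. Taking $t$ groups of size $r+1$ and the others of size $r$ gives

$$N=t\,(n)_{r+1}+(k-t)(n)_r.\tag{5}$$

In particular, $N\le kn^{\lceil n/k\rceil}$. For $k=n$, the network is the IDNN with one redundant neuron removed. The next theorem shows that the range of $q$ found in [3] remains valid for every grouping.

*Theorem 1:* Let $c$ be generic, and let

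$$0<q\le q^*:=\min_{\pi\ne x^*}\frac{\langle c,\pi-x^*\rangle}{\langle x^*,x^*-\pi\rangle}.$$

Then (3) has an equilibrium, every equilibrium is stable in the sense of Lyapunov, and the output converges to $x^*$ from every initial state. The same holds for (4) if $0<\beta<2/\|A\|^2$, where $\|A\|$ is the spectral norm.

*Proof:* For $y\in F$, all row sums of $x=x(y)$ and its first $n-1$ column sums equal 1. Hence $x\in\mathcal B$, and writing $x$ as a convex combination of permutations gives $\langle c,x-x^*\rangle\ge q^*\langle x^*,x^*-x\rangle$.

Let $y^*$ be the indicator vector of the $k$ restrictions of $x^*$ to the groups. Every other injection disagrees with $x^*$ in at least one row, so

$$\langle y^*,y^*-y\rangle=\sum_{\sigma\not\subseteq x^*}y_\sigma\le\langle x^*,x^*-x\rangle.$$

Thus $\langle c,x-x^*\rangle+q\langle y^*,y-y^*\rangle\ge0$ on $F$. It follows that $y^*$ is the unique minimizer of $\langle c,x(y)\rangle/q+\|y\|^2/2$ over $F$. The constraints are polyhedral, so Lagrange multipliers exist. These are exactly the equilibria $z^*$, and each of them produces $y^*$.

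The rest is the Lyapunov argument of [3] and [5]. Since $g$ is a projection, $\langle A^T(z-z^*),y-y^*\rangle\ge\|y-y^*\|^2$. Along (3) and (4), respectively,

$$\tau\,\big(\|z-z^*\|^2\big)^{\displaystyle\cdot}\le-2\|y-y^*\|^2,\qquad\|z^+-z^*\|^2\le\|z-z^*\|^2-\beta(2-\beta\|A\|^2)\|y-y^*\|^2 .$$

This proves stability, and it shows that $\|y-y^*\|^2$ is integrable or summable. In continuous time, $y$ is Lipschitz because $\dot z$ is bounded. Therefore $y\to y^*$ in both cases. ∎

### B. Comparison With Existing Neural Networks

The grouped networks use fewer neurons than those of [1]–[4] at the price of more units.

Vector-valued units offer another way to save neurons. Let row $i$ of $x$ be the projection of $(v_j-c_{ij}/q)_{j=1}^n$ onto the simplex, with $v_n\equiv0$, and let $\tau\dot v_j=1-\sum_ix_{ij}$ for $j<n$. This *price network* is a variant of the invisible hand algorithm [15]. The proof of Theorem 1 applies to it with $y=x$, so it is exact. Table I lists the counts.

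**TABLE I. Model Comparison**

| Network | Neurons | Size $N$ | Units |
|---|---|---|---|
| IDNN [3], Heaviside network [4] | $2n$ | $n^2$ | Scalar |
| Grouped network (3) | $n+k-1$ | Given by (5) | Scalar |
| Price network | $n-1$ | $n^2$ | Simplex |

## IV. Lower Bounds

### A. Preliminaries

For a matrix $X$, let $\operatorname{mar}X\in\mathbb R^{2n}$ list its row sums and column sums. The first step adapts the duality argument behind the factorization theorem of [6] (see also [8]). It turns the number of neurons into the dimension of a space of such vectors.

*Lemma 2:* For an exact network with $m$ neurons, there are a subspace $V\subseteq\mathbb R^{2n}$ with $\dim V\le m$ and closed convex sets $K_1,\dots,K_L$ of nonnegative matrices with the following properties.

1) Every permutation is a sum $X_1+\dots+X_L$ with $X_b\in K_b$.
2) If $X,X'\in K_b$, then $\operatorname{mar}X-\operatorname{mar}X'\in V$.
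3) The set $K_b$ lies in a linear space of dimension at most $d_b+1$. For a simplex unit, it is the convex hull of at most $d_b$ matrices. For a scalar unit, it consists of nonnegative multiples of one matrix $G_b\ge0$ with $\operatorname{mar}G_b\in V$.

*Proof:* Take $y^\circ$ in the relative interior of $F$. Let $Y_b'$ be the face of $Y_b$ that contains $y_b^\circ$ in its relative interior. Then $Y'=\prod_bY'_b$ is a face of $Y$ that contains $F$ [16, Ths. 18.1 and 18.2].

By Lemma 1, each entry $x_{ij}(y)$ is nonnegative on $F$. A convex program with affine equations has Lagrange multipliers if its value is finite and it has a feasible point in the relative interior of its domain [16, Th. 28.2]. Hence, for some $\eta_{ij}\in\mathbb R^m$,

$$x_{ij}(y)+\eta_{ij}^T(Ay-a)\ge0\qquad\forall y\in Y'.$$

The left-hand side is a sum of affine functions of the separate variables $y_b$, and their infima have a nonnegative sum. After moving constants between the terms, each term is nonnegative on $Y_b'$. Collecting the entries gives affine matrix-valued maps $H_b$, nonnegative on $Y'_b$, such that $H(y):=\sum_bH_b(y_b)$ equals $x(y)$ on $F$. Let $K_b$ be the closure of $H_b(Y_b')$.

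Every permutation is a limit of matrices $H(y)$ with $y\in F$. The summands are nonnegative and therefore bounded. Passing to a subsequence proves 1).

Let $D$ be the direction space of the affine hull of $Y'$, and let $V$ be the image of $D$ under the linear part of $\operatorname{mar}H$. Then 2) holds. For $\delta\in D\cap\ker A$ and small $\epsilon$, we have $y^\circ+\epsilon\delta\in F$, and $\operatorname{mar}H=\mathbf 1$ on $F$. The linear part thus vanishes on $D\cap\ker A$, so $\dim V\le m$.

The first two claims in 3) are immediate. For a scalar unit, $K_b$ is a point, a segment, or a ray of nonnegative matrices. It therefore has endpoints $X,X'$, possibly equal, such that the support of each member contains that of $X$ or that of $X'$. If both were nonzero, some permutation would avoid one positive entry of each, contradicting 1). So $0$ is an endpoint, and 2) gives $\operatorname{mar}G_b\in V$. ∎

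*Lemma 3:* The members of a linear space of matrices of dimension at most $d$ have at most $\binom{s+d}{s}$ distinct supports of size at most $s$.

*Proof:* The claim is clear if $d=0$ or $s=0$. Otherwise, choose an entry that is not identically zero on the space. Supports that omit it come from a space of dimension at most $d-1$. Supports that contain it become distinct supports of size at most $s-1$ when the entry is deleted. Induction and Pascal's rule complete the proof. ∎

For a subspace $W\subseteq\mathbb R^{2n}$ and a permutation $\pi$, define

$$Z_\pi(W)=\{\alpha\in\mathbb R^n:(\alpha,\alpha\circ\pi^{-1})\in W\}.$$

This is the space of matrices $X$ supported in $\pi$ with $\operatorname{mar}X\in W$, in the coordinates $\alpha_i=X_{i\pi(i)}$. The next two lemmas show that it is often small. Put

$$\Gamma_n=\frac{(n-3)!}{2^{n-3}}.$$

Since $2^{n+3}\ge n^3$, we have $\Gamma_n\ge n!/4^n\ge(n/(4e))^n$.

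*Lemma 4:* If $k\ge1$ and $\dim W\le n+k-1$, then at least $\Gamma_n$ permutations satisfy $\dim Z_\pi(W)\le k$.

*Proof:* Call such permutations *good*. Let $\gamma(h)$ be the least possible number of good permutations in order $h$, over all admissible $k$ and $W$. All permutations are good when $k\ge h$, so assume $k<h$. By enlarging $W$, we may assume $\dim W=h+k-1$. Write its members as $(u,v)$, and let $e_i$ and $f_j$ be the unit vectors of the rows and columns.

If $h=2$, a permutation is bad only when $W$ is spanned by its two vectors $e_i+f_{\pi(i)}$. This cannot happen for both permutations, so $\gamma(2)\ge1$.

Let $h\ge3$. For an entry $(i,j)$, form $W'$ by intersecting $W$ with $\{u_i=v_j\}$ and then deleting these two coordinates. Put $\epsilon=1$ if $e_i+f_j\in W$, and $\epsilon=0$ otherwise. If $\pi$ contains $(i,j)$ and $\pi'$ is the rest of $\pi$, then

$$\dim Z_\pi(W)\le\dim Z_{\pi'}(W')+\epsilon.$$

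Call $(i,j)$ *safe* if $u_i-v_j$ does not vanish identically on $W$ and $k-\epsilon\ge1$. In this case, $\dim W'=(h-1)+(k-\epsilon)-1$. Hence a safe entry lies in at least $\gamma(h-1)$ good permutations.

To count the unsafe entries, suppose that the $2h$ rows and columns are partitioned into at least $h$ classes. A class with $p+1$ members contains at most $(p+1)^2/4$ row–column pairs, and the values of $p$ sum to at most $h$. Since $(p+1)^2/p$ increases for $p\ge1$, at most $(h+1)^2/4$ row–column pairs lie within classes.

We apply this twice. First, the $2h$ coordinate functionals on $W$ span a space of dimension at least $h$, so at least $h$ of them are distinct. Thus $u_i\equiv v_j$ on $W$ for at most $(h+1)^2/4$ entries. Second, the condition $k-\epsilon\ge1$ can fail only if $k=1$. Then the images of the vectors $e_i$ and $-f_j$ span the $h$-dimensional space $\mathbb R^{2h}/W$. Thus $e_i+f_j\in W$ for at most $(h+1)^2/4$ entries.

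Counting pairs formed by a good permutation and one of its entries gives

$$h\,\gamma(h)\ge\left(h^2-\tfrac12(h+1)^2\right)\gamma(h-1).$$

So $\gamma(3)$ is a positive integer, and $\gamma(h)\ge\frac{h-3}2\gamma(h-1)$ for $h\ge4$. ∎

A subspace of $\mathbb R^n$ is said to *separate* rows $i$ and $i'$ if it contains a vector $\alpha$ with $\alpha_i\ne\alpha_{i'}$. Let $P(\pi)$ be the number of unordered pairs of distinct rows that $Z_\pi(W)$ does not separate.

*Lemma 5:* If $\dim W\le n+k-1$ and $\pi$ is uniformly random, then

$$\mathbb E\dim Z_\pi(W)\le k+\frac4n\,\mathbb EP(\pi).$$

*Proof:* Write $Z_\pi=Z_\pi(W)$ and $\kappa(\pi)=\dim Z_\pi$. The map $(u,v)\mapsto u-v\circ\pi$ on $W$ has a kernel of dimension $\kappa(\pi)$. Let $Z^*_\pi\subseteq\mathbb R^n$ be the orthogonal complement of its image. Then

$$\dim Z_\pi^*=n-\dim W+\kappa(\pi)\ge\kappa(\pi)-k+1.$$

The rows fall into at least $\dim Z^*_\pi$ classes under the relation of not being separated by $Z_\pi^*$. Each row is separated from at least one row of every other class. The number $Q(\pi)$ of pairs separated by $Z^*_\pi$ therefore satisfies

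$$Q(\pi)\ge\tfrac n2\left(\kappa(\pi)-k\right).\tag{6}$$

Let $\pi'$ arise from $\pi$ by exchanging the columns of rows $i$ and $i'$. The spaces $Z_\pi$ and $Z_{\pi'}$ have the same intersection with $\{\alpha_i=\alpha_{i'}\}$. So $\kappa$ can increase only if $Z_\pi$ does not separate the pair. At most $P(\pi)$ exchanges increase it.

For $\omega\in Z^*_\pi$ and $\alpha\in Z_{\pi'}$, apply the definition of $Z_\pi^*$ to $(\alpha,\alpha\circ\pi'^{-1})\in W$. All terms except two vanish, leaving

$$(\omega_i-\omega_{i'})(\alpha_i-\alpha_{i'})=0.$$

If both $Z_\pi$ and $Z_\pi^*$ separate the pair, then $Z_{\pi'}$ does not, and $\kappa$ decreases. Hence at least $Q(\pi)-P(\pi)$ exchanges decrease $\kappa$.

Each exchange is an involution on the permutations, so the expected numbers of increases and decreases are equal. Thus $\mathbb EQ\le2\,\mathbb EP$, and (6) gives the result. ∎

### B. Main Results

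*Theorem 2:* Every exact Lagrangian network with at most $n-2$ neurons satisfies

$$\sum_{b=1}^L\binom{n+d_b+1}{n}\ge\Gamma_n.\tag{7}$$

If each unit is a scalar or a simplex unit, then $N\ge\Gamma_n\ge n!/4^n$.

*Proof:* Apply Lemma 2, and distinguish two cases.

If $\operatorname{mar}K_b\subseteq V$ for all $b$, put $W=V$. This space contains $\mathbf 1$ by Lemma 2(1).

Otherwise, fix $b$ and $X\in K_b$ with $\operatorname{mar}X\notin V$, and put $W=V+\operatorname{span}\{\operatorname{mar}X,\mathbf 1\}$. By Lemma 2(2), we have $0\notin K_b$ and $\operatorname{mar}K_b\subseteq W$.

In both cases, $\dim W\le n$ and $\mathbf 1\in W$. Moreover, the decomposition of each permutation has a nonzero summand $X_b$ from a unit with $\operatorname{mar}K_b\subseteq W$.

By Lemma 4 with $k=1$, at least $\Gamma_n$ permutations have $Z_\pi(W)=\operatorname{span}\{\mathbf 1\}$. For each of them, the summand $X_b$ is a positive multiple of $\pi$. By Lemma 3, unit $b$ accounts for at most $\binom{n+d_b+1}n$ such permutations. This proves (7).

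A scalar unit accounts for at most one permutation. For a simplex unit, $X_b$ is a convex combination of the at most $d_b$ matrices in Lemma 2(3). One of these is nonzero and supported in $\pi$. Its vector of row and column sums lies in $W$, so it is itself a multiple of $\pi$. The unit therefore accounts for at most $d_b$ permutations. ∎

The price network shows that $n-2$ cannot be replaced by $n-1$. To interpret (7), use $\binom{n+d+1}n\le(e(n+d+1)/n)^n$. For $n\ge200$, an exact network with at most $n-2$ neurons must have either a unit of fan-in greater than $n^2/100$ or at least $2^n$ units.

*Theorem 3:* Let $1\le k\le n$. Every exact scalar Lagrangian network with at most $n+k-1$ neurons satisfies the following.

1) $N\ge k\,(n/30)^{n/k}$. If $k=1$, then also $N\ge\Gamma_n$.

2) For each integer $1\le r\le n-5$, with $t=n-rk$,

$$N\ge\frac{t-2r(r-1)}{1+2r(r+1)/n}\,(n)_{r+1}.$$

3) With $t=n-k$,

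$$N\ge n^2+t\,\frac{n^2(n-3)}{n+4}.$$

Moreover, $N\ge n^2$ for an exact scalar network with any number of neurons.

*Proof:* Call the nonzero matrices $G_b$ of Lemma 2 *generators*. Every permutation $\pi$ is a nonnegative combination of generators supported in $\pi$, and these belong to $Z_\pi(V)$.

For 1), take one of the $\Gamma_n$ permutations given by Lemma 4. Among the generators supported in it, choose a basis of their span. This basis has at most $k$ members. The union of their supports is $\pi$, so the basis determines $\pi$. Hence

$$\sum_{j=1}^k\binom Nj\ge\Gamma_n,$$

which gives $N\ge\Gamma_n$ when $k=1$. The generators span the $n$ linearly independent cyclic shifts, so $N\ge n\ge k$. The sum is therefore at most $(eN/k)^k$, and

$$N\ge\frac ke\left(\frac n{4e}\right)^{n/k}\ge k\left(\frac n{30}\right)^{n/k}.$$

For 2), let $s_i(\pi)$ be the least number of nonzero entries of a generator that is supported in $\pi$ and meets row $i$. Such a generator separates $i$ from every row that it does not meet. Thus

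$$P(\pi)\le\frac12\sum_i(s_i-1).$$

We also have

$$\dim Z_\pi(V)\ge\sum_i\frac1{s_i}.$$

To see this, repeatedly choose an uncovered row $i$ with the least $s_i$, and add a generator that attains $s_i$. Each added generator meets a new row, so the chosen generators are linearly independent. Each step covers at most $s_i$ new rows, and their values of $s$ are at least $s_i$. A step therefore accounts for at most 1 of the sum.

Let $S=s_i(\pi)$, where $i$ and $\pi$ are independent and uniform. Lemma 5 and the last two inequalities give

$$\mathbb E\,\phi(S)\le k,\qquad\text{where }\phi(s)=\frac ns-2(s-1).\tag{8}$$

Let $N_s$ be the number of generators with $s$ nonzero entries. Each is supported in $\pi$ with probability at most $1/(n)_s$, so

$$\Pr(S=s)\le\frac{sN_s}{n\,(n)_s}.\tag{9}$$

The function $\phi$ is decreasing, and

$$\phi(r)-\phi(s)=\frac{(s-r)(n+2rs)}{rs}.$$

Combining (8) and (9), we obtain

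$$t-2r(r-1)=r\left(\phi(r)-k\right)\le\sum_{s>r}N_sw(s),\qquad w(s)=\frac{(s-r)(1+2rs/n)}{(n)_s}.$$

For $1\le j\le n-r-1$,

$$\frac{w(r+1+j)}{w(r+1)}\le\frac{(j+1)(j+2)}{2\,(n-r-1)_j}\le1.$$

The last inequality follows from $n-r-1\ge4$ when $j\le3$, and from $(j+1)(j+2)\le2\,j!$ when $j\ge4$. Consequently,

$$\sum_{s>r}N_s\ge\frac{t-2r(r-1)}{1+2r(r+1)/n}\,(n)_{r+1},\tag{10}$$

which proves 2).

For 3), put $N'=\sum_{s\ge2}N_s$. Sum (9) over $s$, using $s/(n)_s\le2/(n)_2$ for $2\le s\le n$. This gives $N_1\ge n^2-2N'/(n-1)$, and hence

$$N\ge n^2+\frac{n-3}{n-1}N'.$$

This inequality does not involve the number of neurons, so $N\ge n^2$ always holds. Finally, (10) with $r=1$ gives $N'\ge tn^2(n-1)/(n+4)$. ∎

Let $N^*(n,m)$ be the least size of an exact scalar Lagrangian network with at most $m$ neurons.

*Corollary 1:* The following hold.

1) For integers $0\le t\le n/2$,

$$n^2+\frac n{n+4}\,tn(n-3)\le N^*(n,2n-1-t)\le n^2+tn(n-3).$$

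2) For a fixed integer $r\ge1$ and fixed $\mu$ with $1/(r+1)\le\mu-1<1/r$,

$$N^*(n,\lfloor\mu n\rfloor)=\big(1-r(\mu-1)+o(1)\big)\,n^{r+2}.$$

3) For $1\le k=o(n)$,

$$\ln N^*(n,n+k-1)=(1+o(1))\,\frac nk\ln n.$$

*Proof:* The upper bounds follow from Theorem 1 and (5). The lower bounds are parts 3), 2), and 1) of Theorem 3, respectively. In 2), take $k=\lfloor\mu n\rfloor-n+1$. Then $t=n-rk=(1-r(\mu-1))n+O(1)$, and $0\le t\le k$ for large $n$. ∎

### C. Networks With Arbitrary Feedback

For hard-limiting units, a weaker bound survives without symmetric weights or an affine output.

*Definition 3:* A *comparator network* with $m$ neurons consists of:

1) $N$ affine functions $\ell_b(z,c)$, where $z\in\mathbb R^m$;
2) a set of *resting* sign vectors $\xi\in\{-1,0,1\}^N$;
3) a permutation $\pi_\xi$ for each resting $\xi$.

It is *exact* if, for every generic $c$, some $z$ gives the functions $\ell_b$ a resting sign vector, and every such sign vector has $\pi_\xi=x^*$.

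This covers every system whose right-hand side, possibly set-valued, and whose output depend only on the signs of the comparators. The logic applied to the signs is unrestricted.

*Theorem 4:* An exact comparator network satisfies

$$\sum_{j=1}^{m+1}\binom Nj\ge\frac{n!\,(n-1)!}2.$$

In particular, if $N\le n^{\rho+o(1)}$ for a fixed $\rho>1$, then $m\ge\big(2/(\rho-1)-o(1)\big)n$.

*Proof:* For a resting $\xi$ that occurs, let $\Omega_\xi$ be the closure of the set of costs for which some $z$ produces $\xi$. It is the projection of the polyhedron obtained by making the strict sign conditions weak.

Let $\mathcal C_\pi$ be the cone of costs for which $\pi$ is optimal. A full-dimensional $\Omega_\xi$ lies in $\mathcal C_{\pi_\xi}$, because generic costs that produce $\xi$ are dense in it. There are finitely many sign vectors, so $\mathcal C_\pi$ is the union of the full-dimensional sets $\Omega_\xi$ with $\pi_\xi=\pi$.

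A Hamiltonian cycle of the complete bipartite graph is the union of two permutations $\pi$ and $\pi'$. They are the only optima for the cost that is 0 on the cycle and 1 elsewhere. Hence the hyperplane $\langle c,\pi-\pi'\rangle=0$ contains a facet of $\mathcal C_\pi$, and therefore a facet of some full-dimensional $\Omega_\xi$.

Let $U$ be the space of vectors $\alpha\in\mathbb R^N$ for which $\sum_b\alpha_b\ell_b$ does not depend on $z$. By Farkas' lemma, $\Omega_\xi$ is defined by the inequalities $\sum_b\alpha_b\ell_b\ge0$, where $\alpha\in U$ and $\alpha_b\xi_b\ge0$ for all $b$. Every vector of a subspace is a sum of vectors of minimal support in that subspace whose signs agree with its own [17]. So the vectors $\alpha$ of minimal support suffice, and one of them defines the facet.

Such a vector has at most $m+1$ nonzero coordinates, and its support determines it up to scale. The $n!(n-1)!/2$ Hamiltonian cycles give distinct hyperplanes, which proves the first claim.

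If $m+1\le\lambda n$ for a constant $\lambda>0$, the sum is at most $n^{(\lambda(\rho-1)+o(1))n}$. The right-hand side is $n^{(2-o(1))n}$, so $\lambda\ge2/(\rho-1)$. ∎

## V. Numerical Examples

*Example 1:* Table II evaluates Theorem 3 and (5) at $n=80$, the largest size simulated in [3]. The entries come from the formulas and not from simulation. Going from 159 to 158 neurons nearly doubles the number of units that any exact scalar Lagrangian network needs. Down to 119 neurons, the grouped networks are within 5% of the optimal size.

**TABLE II. Number of Scalar Units for $n=80$**

| Neurons | Lower bound | Grouped network |
|---|---|---|
| 159 | 6400 | 6400 |
| 158 | 12 267 | 12 560 |
| 119 | 241 067 | 252 800 |
| 99 | $2.3\times10^8$ | $7.6\times10^8$ |
| 80 | $9\times10^{89}$ | $80!$ |

*Example 2:* Exactness for all generic costs is essential. Sorting is the special case $c_{ij}=p_iw_j$ with fixed distinct weights $w_j$, and [3] solves it with $2n$ neurons. When the values $p_i$ are distinct, the $n(n-1)/2$ signs of $p_i-p_{i'}$ already determine the solution. For this family of costs, a comparator network needs no neuron at all.

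## VI. Conclusion

This brief determined the tradeoff between neurons and units for exact Lagrangian assignment networks. With $n^2$ scalar units, the minimum is $2n-1$ neurons. Polynomially many scalar units allow $(1+\varepsilon)n$ neurons but not $n+o(n)$. With simplex units, the minimum at polynomial size is exactly $n-1$.

The bounds do not cover approximate solutions, or multilayer networks outside Definitions 1 and 3. For $n$ neurons, our lower and upper bounds on the number of scalar units differ by a factor of up to $4^n$. We also do not know whether Theorem 4 is tight for $\rho>2$.

## References

[1] J. Wang, "Primal and dual assignment networks," *IEEE Trans. Neural Netw.*, vol. 8, no. 3, pp. 784–790, 1997.

[2] J. Wang and Y. Xia, "Analysis and design of primal-dual assignment networks," *IEEE Trans. Neural Netw.*, vol. 9, no. 1, pp. 183–194, 1998.

[3] X. Hu and J. Wang, "Solving the assignment problem using continuous-time and discrete-time improved dual networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 5, pp. 821–827, 2012.

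[4] Q. Liu and J. Wang, "A one-layer dual recurrent neural network with a Heaviside step activation function for linear programming with its linear assignment application," in *Proc. Int. Conf. Artif. Neural Netw.*, 2011, pp. 253–260.

[5] X. Hu and J. Wang, "An improved dual neural network for solving a class of quadratic programming problems and its k-winners-take-all application," *IEEE Trans. Neural Netw.*, vol. 19, no. 12, pp. 2022–2031, 2008.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, no. 3, pp. 441–466, 1991.

[7] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, vol. 313, no. 1, pp. 67–83, 2013.

[8] S. Fiorini and K. Pashkovich, "Uncapacitated flow-based extended formulations," arXiv:1306.3119, 2013.

[9] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, no. 2, pp. 161–192, 1974.

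[10] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, no. 1, pp. 192–224, 2006.

[11] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," arXiv:2411.03006, 2024.

[12] C. Hertrich and M. Stargalla, "Tropical circuits with scalar multiplication gates," arXiv:2607.11540, 2026.

[13] "Virtual extended formulations from efficient optimization," arXiv:2612.21167, 2026.

[14] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Oper. Res.*, vol. 8, no. 1, pp. 101–111, 1960.

[15] J. J. Kosowsky and A. L. Yuille, "The invisible hand algorithm: Solving the assignment problem with statistical physics," *Neural Netw.*, vol. 7, no. 3, pp. 477–490, 1994.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[17] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Chapel Hill, NC: Univ. North Carolina Press, 1969, pp. 104–127.
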